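\documentclass[aps,prl,reprint,nofootinbib,floatfix]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\coll}{\mathrm{coll}}
\newcommand{\sep}{\mathrm{sep}}
\newtheoremstyle{letter}{\topsep}{\topsep}{\normalfont}{\parindent}
  {\itshape}{.---}{0pt}{}
\theoremstyle{letter}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\begin{document}
\setcounter{secnumdepth}{-1}
\title{Uncomputability of Entanglement Distillation from Degradable States\\
with Limited Forward Classical Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give every finite-dimensional bipartite state a larger degradable twin, a mixture of pure states whose label the receiver holds. At every communication price above a chosen positive threshold, the state and its twin have exactly the same optimal balance of Bell pairs against forward communication, for any number of copies and alongside any other state. The twin gives the sender the original purifying system, encrypted and hidden among decoys, and two uncertainty relations show that using it costs at least as much as it earns. We combine this construction with recent theorems of Xiao and of Singh and Wilde on quantum capacity. For any fixed $0<\eta<1/2$, with the dimension part of the input, no algorithm can tell whether a target yield from such a mixture costs at most $c_0^{\eta}$ or at least $c_0^{1-\eta}$ forward bits per copy, where $c_0$ is the cost of hashing. This holds even when separate and joint processing both first reach the maximum yield at $c_0$.
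\end{abstract}
\maketitle

When a closed formula gives the number of Bell pairs in a state, can we also work out how many bits Alice must send to extract only some of them? For Hadamard channels, whose complements break entanglement, the whole trade-off between bits, qubits and ebits has a single-letter formula. Reference~\cite{BHTW} proposed the corresponding problem for Hadamard states, which these channels produce from half of a pure state. Wilde recently determined the trade-off for several families of states but left this one open~\cite{Wilde}. Polloreno then found a degradable state on which two copies beat one at an intermediate budget~\cite{Polloreno}. That example excludes the one-copy formula for degradable states. It leaves room for a different computable formula, or for a computable bound on the number of copies needed for a given accuracy. We will exclude both, already for Hadamard states, by showing that at positive prices they reproduce the trade-off of every other state.

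We use uniform mixtures of pure states whose label $Y$ belongs to Bob,
\begin{equation}
 \rho=\frac1N\sum_{y=1}^N[\psi_y]_{AB}\otimes[y]_Y ,\label{eq:labelled}
\end{equation}
where $[v]=\ket v\!\bra v$. We call them \emph{labelled states}. The purifying reference is a second copy of $y$, so the complementary channel is a measurement. These states are therefore Hadamard, and in particular degradable. Their maximum yield is the coherent information $J_1=S(B|Y)$~\cite{DW,LDS}, which hashing attains with $c_0=I(A:Y)$ forward bits per copy.

Write $E_n(\rho,c)$ for the yield per copy with $c$ forward bits per copy and zero net qubit rate, when Alice preprocesses $n$ copies at a time before asymptotic coding. Following Ref.~\cite{Polloreno}, $E_\sep=E_1$, and $E_\coll$ allows any $n$. The costs $\cost_n(E_*)$ and $\cost_\coll(E_*)$ are the infima of the budgets at which these yields reach a target $E_*$. Our main result concerns targets below the maximum.

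\begin{theorem}\label{thm:main}
Fix $0<\eta<1/2$ and a computable function $n(\rho)\ge1$ of the description of a state. Consider labelled states with algebraic amplitudes, of any finite dimension, for which $c_0>1$ and both $E_\sep$ and $E_\coll$ first reach $J_1$ at $c_0$. No algorithm, given such a state and an integer $1\le E_*\le J_1$, decides which of
\[
 \cost_\coll(E_*)\le c_0^{\,\eta},\qquad \cost_\coll(E_*)\ge c_0^{\,1-\eta}
\]
holds, under the promise that one does. This remains true under the further promise that $\cost_n(E_*)\ge c_0^{\,1-\eta}$ for all $n\le n(\rho)$. Nor can any algorithm estimate $E_\coll$ for these states at integer budgets within a fixed additive error.
\end{theorem}

Both cases must occur, since a constant answer is an algorithm. Thus, however fast the computable function $n(\rho)$ grows, there are states on which every block of up to $n(\rho)$ copies needs $c_0^{\,1-\eta}$ bits per copy, while unrestricted blocks need only $c_0^{\,\eta}$.

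The undecidability comes from Xiao's theorem on quantum capacity~\cite{Xiao}, carried over to states by an identity of Singh and Wilde~\cite{SinghWilde}. Both are recent preprints, and we state the results we use in the End Matter. They leave degradable states untouched, since those have a closed formula when communication is free. Our contribution is the passage to labelled states, Theorem~\ref{thm:twin}, which uses neither preprint.

Start with any state $\sigma_{AB}$ and a purification $\ket\psi_{ABR}$ with $\dim R=r\ge2$. Give Alice $L\ge2$ extra slots $T=T_1\cdots T_L$, each of dimension $r$. Draw the following independently and uniformly: a position $\ell$, a basis $\theta_k$ (computational or Fourier) for each slot, a digit $z_k\in\mathbb Z_r$ for each $k\ne\ell$, and one of the $r^2$ Weyl operators $U_g$. For the label $y=(\ell,\theta,z,g)$ put
\begin{equation}
 \ket{\psi_y}=(U_g)_{T_\ell}\ket\psi_{ABT_\ell}\otimes\bigotimes_{k\ne\ell}\ket{z_k;\theta_k}_{T_k}.\label{eq:twin}
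\end{equation}
The \emph{twin} $\hat\sigma$ is the labelled state of these vectors, with $AT$ at Alice and $BY$ at Bob. We write $Y=(K,Z,G)$, where $K=(\ell,\theta)$ records the position and bases, $Z$ the decoy digits, and $G$ the Weyl key. Averaging over $Z$ and $G$ leaves $T$ maximally mixed and independent of $AB$, whatever the value of $K$. With logarithms in base two, the twin therefore has
\begin{equation}
 J_1=S(B)_\sigma,\qquad c_0=L\log r+S(A)_\sigma-S(B)_\sigma .\label{eq:endpoint}
\end{equation}

Alice now holds the system that made $\sigma$ noisy, but she does not know which slot contains it. With free communication she merges all the slots with Bob and recovers all the entanglement. With a budget she must pay for every decoy digit that she disturbs, and each useful slot comes with $L-1$ decoys. When bits are expensive enough, she does best to leave the slots alone, and they then act just as the reference of $\sigma$ did.

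\paragraph{Yield and cost of an instrument.}
Let $R$ purify an input on $AB$. An instrument consists of operators $V_x:A\to DP$ with $\sum_xV_x^\dagger V_x=I$. Its outcome $X$ is public, $D$ is transferred to Bob, and $P$ stays with Alice. Since $DPBR$ is pure given $X$, its yield, total cost and outcome cost are
\begin{align}
 e&=-S(D|BX)=S(B|X)-S(PR|X),\notag\\
 f&=I(DX:R|B)=S(R|PX)-S(R|A),\label{eq:rates}\\
 f_X&=I(X:R|B)=S(R|DPX)-S(R|A).\notag
\end{align}
Here $S(R|A)$ refers to the input, and $0\le f_X\le f\le I(A:R)$.

The static capacity theorem~\cite{HW}, in the form of Theorem~3.1 of Ref.~\cite{Wilde}, identifies the achievable net rates of bits, qubits and ebits. They form the closure of the set of triples $(C,Q,E)$ with
\begin{gather*}
 n(C+2Q)\le-f,\qquad n(Q+E)\le e,\\
 n(C+Q+E)\le e-f_X
\end{gather*}
for some instrument on some number $n$ of copies. At $Q=0$ the third inequality follows from the other two. This gives the distillation trade-off~\cite{DHW}
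\begin{align*}
 E_n(\rho,c)&=\sup\{e/n:\ f\le nc\},\\
 E_\coll(\rho,c)&=\lim_{c'\downarrow c}\ \sup_n E_n(\rho,c'),
\end{align*}
where the first supremum is over instruments on $\rho^{\otimes n}$. Time sharing is included, because $X$ can contain a coin. At prices $\mu\ge0$ and $\mu\le\lambda\le1+\mu$, the best one-copy value of $\lambda C+(1+2\mu)Q+E$ is the support~\cite{Wilde}
\begin{equation}
 \mathcal S_{\lambda,\mu}(\rho)=\sup\,[\,e-\mu f-(\lambda-\mu)f_X\,].\label{eq:support}
\end{equation}

Without a budget, let $J_n(\sigma)=\sup e/n$ on $n$ copies. The one-way distillable entanglement is $D_\to(\sigma)=\sup_nJ_n(\sigma)\le S(B)$~\cite{DW}. Every instrument costs at most $2\log\dim A$ bits per copy. At that budget or above, $E_n=J_n$ and $E_\coll=D_\to$.

\paragraph{Every state has a degradable twin.}
Set $\epsilon=2/(L-1)$. This is the price above which the slots cannot help Alice.

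\begin{theorem}\label{thm:twin}
For all finite-dimensional states $\sigma$ and $\tau$, every $n\ge1$, and all prices $\mu\ge\epsilon$ and $\mu\le\lambda\le1+\mu$,
\begin{equation}
 \mathcal S_{\lambda,\mu}(\hat\sigma^{\otimes n}\otimes\tau)=\mathcal S_{\lambda,\mu}(\sigma^{\otimes n}\otimes\tau).\label{eq:equal}
\end{equation}
At every budget $c\ge0$,
\begin{equation}
 E_n(\sigma,c)\le E_n(\hat\sigma,c)\le E_n(\sigma,c)+\epsilon c,\label{eq:sandwich}
\end{equation}
and the same bounds hold for $E_\coll$.
\end{theorem}

We will turn an arbitrary instrument on the twins into one on the original states, and compare the two with a pair of uncertainty relations. The first concerns the Weyl key. Its proof follows the relative-entropy method of Ref.~\cite{CCYZ}.

\begin{lemma}[Key]\label{lem:key}
Take any state on $MRV$ with $\dim M=\dim R=d$. Measure $MR$ in an orthonormal basis of maximally entangled vectors $\Phi_g$, with outcome $G$. Then
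\[
 H(G|V)\ge\log d+S(R|MV),
\]
where the right side is evaluated before the measurement.
\end{lemma}

\begin{proof}
Purify the state with $F$, and let $\omega$ be the marginal on $MRF$. Dephasing in the measured basis gives $\omega'=\sum_gp_g[\Phi_g]\otimes\omega^g_F$. Given $g$, the state of $VF$ is pure, so $S(GV)=S(\omega')$. Also $S(V)=S(\omega)$. Hence $H(G|V)=D(\omega\Vert\omega')$. Tracing out $M$ sends $\omega'$ to $I/d\otimes\omega_F$. By monotonicity, the relative entropy is at least $\log d-S(R|F)=\log d+S(R|MV)$.
\end{proof}

The second relation concerns the decoys. A register that predicts most of their digits must nearly purify the slot that was not tested. We prove it in the End Matter from the uncertainty relation with quantum memory~\cite{Berta}.

\begin{lemma}[Decoys]\label{lem:decoy}
Take any state on $V$ and $r$-level registers $T'_{ik}$, with $i\le n$ and $k\le L$. Independently draw uniform positions $\ell_i$ and bases $\theta_{ik}$, recorded in $K$. Measure each $T'_{ik}$ with $k\ne\ell_i$ in the complex conjugate of basis $\theta_{ik}$. Call the outcomes $Z$ and the $n$ unmeasured registers $M$. Then
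\[
 n\log r+S(M|VKZ)\le\epsilon\,H(Z|VK).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:twin}]
Let $A$ and $B$ denote the two parties' entire shares of $\sigma^{\otimes n}\otimes\tau$. Write $R$ for the $n$ references of $\sigma$ and $R_0$ for the reference of $\tau$. Let $T$ and $Y=(K,Z,G)$ collect the slots and labels of all $n$ twins, and put $m=n\log r$. For an instrument $V_x:AT\to DP$, the state of $DPBR_0$ is pure given $YX$. Once Bob is traced out, the reference's copy of the label is classical. Thus Eq.~\eqref{eq:rates} becomes
\begin{align}
 \hat e&=S(B|YX)-S(PR_0|YX),\notag\\
 \hat f&=S(YR_0|PX)-S(YR_0|AT),\label{eq:hat-rates}
\end{align}
and $\hat f_X$ has $DPX$ in place of $PX$.

\emph{Leaving the slots alone.} Let $W$ be $A$, or any register produced from $A$ alone. Then $S(WT)=S(W)+Lm$ and $S(WTR_0|Y)=S(WRR_0)$. Since $H(Y)=H(K)+(L+1)m$,
\begin{equation}
 S(YR_0|WT)=H(K)+m+S(RR_0|W).\label{eq:idle}
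\end{equation}
Alice can apply any instrument for $\sigma^{\otimes n}\otimes\tau$ to $A$ and append $T$ to its private register. Equations~\eqref{eq:hat-rates} and~\eqref{eq:idle} give $(\hat e,\hat f,\hat f_X)=(e,f,f_X)$. This proves that the twins do at least as well in both \eqref{eq:equal} and~\eqref{eq:sandwich}.

\emph{Simulating the slots.} Now fix any instrument on $AT$. Holding only her share of $\sigma^{\otimes n}\otimes\tau$, Alice draws $K$ and $Z$ herself and prepares the decoys. She fills each remaining slot with half of a locally prepared maximally entangled pair, and calls the other halves $M$. She runs the given instrument, announces $X'=XKZ$, transfers $D$, and keeps $P'=PM$. This is an instrument on $A$. We denote its rates by $e',f',f'_X$ (Table~\ref{tab:sim}).

\begin{table}[t]
\caption{An instrument on the twins and its simulation on the original states. A Bell measurement on $MR$, used only in the proof, turns the second experiment into the first.}\label{tab:sim}
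\begin{ruledtabular}
\begin{tabular}{lccccc}
Input & Public & Output & Private & Bob & Reference\\
\hline
$\hat\sigma^{\otimes n}\otimes\tau$ & $X$ & $D$ & $P$ & $BY$ & $YR_0$\\
$\sigma^{\otimes n}\otimes\tau$ & $XKZ$ & $D$ & $PM$ & $B$ & $RR_0$\\
\end{tabular}
\end{ruledtabular}
\end{table}

A Bell measurement on $MR$ teleports $R$ into the unfilled positions $\ell_i$, up to a uniformly random Weyl operator~\cite{Teleport}. It commutes with the instrument. Naming its outcome $G$, we obtain exactly the state of $YXDPBR_0$ in the experiment on the twins. Below, entropies containing $G$ are taken after this measurement, and those containing $M$ or $R$ are taken before it. All others agree in the two experiments.

\emph{Comparing costs.} Let $W$ be $PX$ or $DPX$. The state of $ATR_0$ does not depend on $K$, so $K$ is independent of $WR_0$. The chain rule gives
\begin{align*}
 S(YR_0|W)={}&S(R_0|W)+H(K)+H(Z|WR_0K)\\
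 &+H(G|WR_0KZ).
\end{align*}
Strong subadditivity bounds the first term below by $S(R_0|WMKZ)$. Lemma~\ref{lem:key} bounds the last term below by $m+S(R|R_0WMKZ)$. Subtracting Eq.~\eqref{eq:idle} for the register $A$ leaves
\begin{multline*}
 S(YR_0|W)-S(YR_0|AT)\\
 \ge S(RR_0|WMKZ)-S(RR_0|A)+H(Z|WR_0K).
\end{multline*}
The first two terms on the right are the corresponding cost of the simulation. The third is nonnegative, because $Z$ is classical. With $u=H(Z|PXR_0K)\ge0$, we conclude that
\begin{equation}
 \hat f\ge f'+u,\qquad \hat f_X\ge f'_X.\label{eq:cost-compare}
\end{equation}

\emph{Comparing yields.} Put $\delta=m+S(M|PR_0X')$. Using $YX=GX'$, $H(G|X')\le2m$, and Lemma~\ref{lem:key} again,
\begin{align*}
 S(PR_0|YX)&=S(PR_0|X')+H(G|PR_0X')-H(G|X')\\
 &\ge S(PR_0|X')+S(R|MPR_0X')-m\\
 &=S(P'RR_0|X')-\delta .
\end{align*}
Also $S(B|YX)\le S(B|X')$, so $\hat e\le e'+\delta$.

Alice could equally prepare the decoys by placing half of a maximally entangled pair in \emph{every} slot, running the instrument, and only then drawing $K$ and measuring the other halves. Lemma~\ref{lem:decoy} therefore applies with $V=PXR_0$ and gives $\delta\le\epsilon u$. Hence
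\begin{equation}
 \hat e\le e'+\epsilon u.\label{eq:yield-compare}
\end{equation}

By Eqs.~\eqref{eq:cost-compare} and~\eqref{eq:yield-compare}, the score in Eq.~\eqref{eq:support} exceeds that of the simulation by at most $(\epsilon-\mu)u\le0$. This proves Eq.~\eqref{eq:equal}. For trivial $\tau$ and $\hat f\le nc$, both $f'$ and $u$ are at most $nc$, so $\hat e\le nE_n(\sigma,c)+\epsilon nc$. This proves Eq.~\eqref{eq:sandwich}. Taking the supremum over $n$ and the limit in the budget gives the bounds for $E_\coll$.
\end{proof}

\paragraph{The cost of a target yield is uncomputable.}
Equation~\eqref{eq:sandwich} puts a sharp bend in the twin's trade-off at height $D_\to(\sigma)$. Up to that height, the cost is bounded independently of $L$. One ebit above it, the cost is at least $(L-1)/2$. Even a crude estimate of the cost therefore locates $D_\to(\sigma)$.

Call $\sigma$ \emph{admissible} if it is given by a purification with algebraic amplitudes and $r\ge2$ whose marginal $\sigma_{AR}$ has full rank. We prove three facts in the End Matter. Both yields of the twin of an admissible state first reach $J_1$ at $c_0$ (Lemma~\ref{lem:endpoint}). No algorithm estimates $D_\to$ on admissible states within a fixed additive error (Lemma~\ref{lem:hard}). Finally, $J_n(\sigma)$ can be computed to any precision from $n$ and $\sigma$.

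\begin{proof}[Proof of Theorem~\ref{thm:main}]
Decreasing $\eta$ strengthens the promises, so take it rational. Given an admissible $\sigma$ with $d=\dim A$, find an integer $L$ such that
\[
 (L-1)^\eta\ge2d,\qquad (L-1)/2\ge[(L+1)r]^{1-\eta}.
\]
Let $\rho=\hat\sigma$. Its amplitudes are algebraic. Since $|S(A)-S(B)|\le\log r$, Eq.~\eqref{eq:endpoint} gives $L-1\le c_0\le(L+1)r$, and hence
\begin{equation}
 c_0^{\,\eta}\ge2d,\qquad c_0^{\,1-\eta}\le1/\epsilon .\label{eq:scales}
\end{equation}
By Lemma~\ref{lem:endpoint}, $\rho$ belongs to the class in the theorem. Equation~\eqref{eq:sandwich} and $L-1\ge4d^2$ give
\begin{equation}
 D_\to(\sigma)\le E_\coll(\rho,2d)\le D_\to(\sigma)+1.\label{eq:read-off}
\end{equation}
The last assertion of the theorem now follows from Lemma~\ref{lem:hard}.

Suppose an algorithm decides between the two costs under all the stated promises. Compute integers $a\ge0$ and $b$ with
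\[
 a-2\le\max_{n\le n(\rho)}J_n(\sigma)\le a,\qquad b\le S(B)_\sigma\le b+2 .
\]
Then $a-2\le D_\to(\sigma)\le b+2$. Consider the possibly empty list of integer targets $a+1\le E_*\le b$. Each is at most the twin's maximum. For $n\le n(\rho)$ we have $E_n(\rho,c)\le a+\epsilon c$, so each satisfies $\cost_n(E_*)\ge1/\epsilon\ge c_0^{\,1-\eta}$.

If $E_*\le D_\to(\sigma)$, Eqs.~\eqref{eq:scales} and~\eqref{eq:read-off} give $\cost_\coll(E_*)\le c_0^{\,\eta}$. If $E_*\ge D_\to(\sigma)+1$, the bound $E_\coll(\rho,c)\le D_\to(\sigma)+\epsilon c$ gives $\cost_\coll(E_*)\ge c_0^{\,1-\eta}$. At most one integer lies in neither range.

Run the algorithm on all listed targets in parallel, and stop when at most one run is unfinished. Let $k$ count the runs that report the smaller cost, and let $k_*$ count the listed targets that are at most $D_\to(\sigma)$. Then $|k-k_*|\le1$. The bounds $a-2\le D_\to(\sigma)\le b+2$ give $|a+k_*-D_\to(\sigma)|\le2$. So $a+k$ estimates $D_\to(\sigma)$ within three ebits, contradicting Lemma~\ref{lem:hard}.
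\end{proof}

\paragraph{Every gain at a positive price occurs on Hadamard states.}
Suppose the joint support of independent inputs $\sigma_1,\dots,\sigma_k$ exceeds the sum of their individual supports by $\Gamma$ at prices with $\mu>0$. Choose $L=\lceil2/\mu\rceil+1$ and apply Eq.~\eqref{eq:equal} to one factor at a time. The twins have the same individual supports and the same joint support, so their gain is exactly $\Gamma$. A gain with free communication also carries over. Raising both prices from zero to $\mu$ reduces it by at most $\mu\sum_iI(A_i:R_i)$.

Known effects in channel coding now pass to Hadamard states without any use of Refs.~\cite{Xiao,SinghWilde}. A Choi state has $J_n>0$ exactly when $n$ uses of its channel have positive coherent information, since Alice can steer any input with positive probability (End Matter). The channels of Smith and Yard~\cite{SmithYard} thus give two twins that each yield at most $\epsilon$ ebits per bit at every blocklength. Their product has a positive yield at a fixed budget, both independent of $\epsilon$. For each $n$, the channels of Cubitt \emph{et al.}~\cite{Cubitt} give a twin with the same contrast between $n$-copy and unrestricted preprocessing.

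The twin's dimension grows exponentially in $1/\mu$, and this cannot be avoided. For degradable inputs the joint support is at most the sum of their coherent informations~\cite{LDS}. Hashing input $i$ alone misses its term by $\mu I(A_i:R_i)$. Every gain on degradable inputs therefore obeys
\[
 \Gamma\le2\mu\sum_i\log\dim A_i .
\]

\paragraph{Discussion.}
The twin has a simple entanglement theory. Its entanglement cost and distillable entanglement both equal $S(B)_\sigma$. If Bob could send back the $\log L+2\log r$ bits that specify $\ell$ and $g$, the parties would share a known pure state and need no forward message. Mixtures whose label both parties can read are likewise free of any trade-off (compare Theorem~6.5 of Ref.~\cite{Wilde}). The difficulty arises entirely because only the receiver knows the label.

Decoys in conjugate bases come from quantum key distribution~\cite{BB84}, and hiding encrypted data among them is the idea behind trap codes for authentication~\cite{BGS}. Here they constrain a cooperating sender, and nobody checks them. The cost $f$ itself charges for the information they lose. For channels, degradability is known not to simplify the classical capacity~\cite{CRS}, and superadditive trade-offs with additive endpoints have been built from superadditive components~\cite{ZZHS}. Theorem~\ref{thm:twin} gives a reduction for states that is exact at every blocklength above the threshold price.

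Two questions remain beyond our argument. The states in Theorem~\ref{thm:main} have unbounded dimension and are tested at prices that tend to zero, so we have not exhibited a single state with an uncomputable trade-off. Nor do we cover maximally correlated states, such as the data sector of Ref.~\cite{Polloreno}. There Alice can read the label, and decoys no longer restrain her.

\paragraph{AI use disclosure.} Claude (Anthropic) developed the proofs and wrote this paper.

\clearpage
\section*{End Matter}

\paragraph{Decoys in Theorem~\ref{thm:twin}.}
We prove Lemma~\ref{lem:decoy}. Suppose an $r$-level register $T'$ is measured in either of two mutually unbiased bases, with outcome $Z^{(0)}$ or $Z^{(1)}$. For any other register $O$, Ref.~\cite{Berta} gives
\begin{equation}
 H(Z^{(0)}|O)+H(Z^{(1)}|O)\ge\log r+S(T'|O).\label{eq:berta}
\end{equation}

For every pair $(i,k)$, let $Z_{ik}$ be the outcome of measuring $T'_{ik}$ in the conjugate of basis $\theta_{ik}$. Define a record $O_{ik}$ with three parts: all bases except $\theta_{ik}$, the positions and decoy outcomes of all copies other than $i$, and the outcomes $Z_{ik'}$ for all $k'\ne k$. Its definition does not involve $\ell_i$. Put
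\[
 h_{ik}=H(Z_{ik}|\theta_{ik}VO_{ik}).
\]
The fair bit $\theta_{ik}$ is independent of $T'_{ik}VO_{ik}$, so Eq.~\eqref{eq:berta} gives
\[
 \log r+S(T'_{ik}|VO_{ik})\le2h_{ik}.
\]

Strong subadditivity gives $S(M|VKZ)\le\sum_iS(T'_{i\ell_i}|VKZ)$. Given $\ell_i=k$, the record $KZ$ consists of $O_{ik}$ and the unused bit $\theta_{ik}$. Averaging over $\ell_i$,
\begin{equation}
 n\log r+S(M|VKZ)\le\frac2L\sum_{i,k}h_{ik}.\label{eq:decoy-upper}
\end{equation}

Next fix all positions. By the chain rule and strong subadditivity, the entropy of $Z$ given $V$ and the bases is at least the sum, over $i$ and $k\ne\ell_i$, of the entropy of $Z_{ik}$ given $V$, the bases, and all other decoy outcomes. In the term for $(i,k)$, also measure $T'_{i\ell_i}$ and condition on its outcome. This cannot raise the term. After averaging over the positions of the other copies, the result is $h_{ik}$. The pair $(i,k)$ appears for $L-1$ of the $L$ values of $\ell_i$, so
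\begin{equation}
 H(Z|VK)\ge\frac{L-1}L\sum_{i,k}h_{ik}.\label{eq:decoy-lower}
\end{equation}
Equations~\eqref{eq:decoy-upper} and~\eqref{eq:decoy-lower} prove the lemma.

\paragraph{The cost of the maximum in Theorem~\ref{thm:main}.}
Here and below we use Lemma~2 of Ref.~\cite{Winter}. If two states on $UV$ have trace distance (half the trace norm) at most $\zeta\le1$, their values of $S(U|V)$ differ by at most
\begin{equation}
 2\zeta\log\dim U+\kappa(\zeta),\quad \kappa(\zeta)=(1+\zeta)\,h_2\Big(\frac{\zeta}{1+\zeta}\Big),\label{eq:continuity}
\end{equation}
where $h_2$ is the binary entropy. The bound does not involve $\dim V$.

\begin{lemma}[Common endpoint]\label{lem:endpoint}
If $\sigma_{AR}$ has full rank, then $E_\sep(\hat\sigma,c)=E_\coll(\hat\sigma,c)=J_1$ for $c\ge c_0$, and $E_\coll(\hat\sigma,c)<J_1$ for $c<c_0$.
\end{lemma}

\emph{One copy.} Let a channel $\Lambda$ take $AT$ to a register $V$ of any finite dimension, and put $\alpha=I(B:V|Y)$. We first show that $I(Y:V)\to0$ as $\alpha\to0$, uniformly in $\Lambda$.

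Let $\omega^y_{BV}$ be the output for label $y$. Each of the $N$ labels has $I(B:V|Y=y)\le N\alpha$, so Pinsker's inequality gives
\[
 \|\omega^y_{BV}-\sigma_B\otimes\omega_V^y\|_1\le\sqrt{2N\alpha}.
\]
Let $q>0$ be the least eigenvalue of $\sigma_{AR}$. Call a unit vector $v$ on $AT$ \emph{compatible} with $y$ if its slots other than $\ell$ hold the decoys specified by $y$. Alice's marginal for label $y$ is at least $q[v]$. A measurement on $B$ therefore steers it to $[v]$ with probability $q$~\cite{HJW}. Applying that effect to the last inequality,
\[
 \|\Lambda([v])-\omega^y_V\|_1\le\beta:=\sqrt{2N\alpha}/q .
\]

Fix a unit vector of $A$, and form \emph{strings} by appending to it a computational or Fourier basis vector in every slot. Two strings that differ in one slot are compatible with a common label, so their outputs are within $2\beta$. Every label has a compatible string, and every string is at most $L$ such changes from a fixed string $v_0$. Hence $\|\omega_V^y-\Lambda([v_0])\|_1\le(2L+1)\beta$ for all $y$. The state of $YV$ is this close to a product state, and Eq.~\eqref{eq:continuity} with $U=Y$ proves the claim.

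\emph{Many copies.} For an instrument on $n$ twins, Eq.~\eqref{eq:hat-rates} and $I(B:P|XY)\le2S(P|XY)$ give
\begin{align*}
 nJ_1-\hat e&=I(B:X|Y)+S(P|XY)\ge\tfrac12I(B:PX|Y),\\
 nc_0-\hat f&=I(Y:PX).
\end{align*}
Thus no yield exceeds $J_1$, and taking $D=AT$ on one copy attains $(c_0,J_1)$.

Let $V_i$ consist of $PX$ and all labels except $Y_i$. It is the output of a channel on $A_iT_i$, which prepares the other copies and runs the instrument. The labels are independent, and the $B_i$ are independent given the labels. The chain rule and strong subadditivity therefore give
\begin{align*}
 \frac1n\sum_iI(B_i:V_i|Y_i)&\le2(J_1-\hat e/n),\\
 c_0-\hat f/n&\le\frac1n\sum_iI(Y_i:V_i).
\end{align*}
Take any sequence of instruments, of any blocklengths, with $\hat e/n\to J_1$. The first average tends to zero. By Markov's inequality, the one-copy claim, and $I(Y_i:V_i)\le\log N$, so does the second. Hence $\hat f/n\to c_0$. No budget below $c_0$ can reach $J_1$, which proves Lemma~\ref{lem:endpoint}.

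\paragraph{Admissible states in Theorem~\ref{thm:main}.}
We use two results about the quantum capacity $\mathcal Q$ of a finite-dimensional channel $\mathcal N$.

(i) No algorithm, given an algebraic Choi matrix and a positive rational tolerance, always returns $\mathcal Q(\mathcal N)$ within that tolerance~\cite[Theorem~1]{Xiao}.

(ii) For an input density matrix $\pi$, let $\rho^\pi$ result from sending the second half of $(I\otimes\sqrt\pi)\sum_j\ket{jj}$ through $\mathcal N$. Then $\mathcal Q(\mathcal N)=\max_\pi D_\to(\rho^\pi)$~\cite[Eq.~(D.3)]{SinghWilde}.

\begin{lemma}[Hard instances]\label{lem:hard}
No algorithm estimates $D_\to(\sigma)$ within a fixed additive error for all admissible $\sigma$.
\end{lemma}

Tensor powers of admissible states are admissible, and $D_\to(\sigma^{\otimes k})=kD_\to(\sigma)$. Such an algorithm would therefore reach any precision. We show that it would compute $\mathcal Q(\mathcal N)$.

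Let $\mathcal N$ have input dimension $d\ge2$. Fix a rational $0<\zeta<1$ and an integer $t>d^2/\zeta$. Let $\mathcal P$ be the finite set of positive definite density matrices with entries in $(\mathbb Z+i\mathbb Z)/t$. If $\pi_*$ attains the maximum in (ii), round $(1-\zeta)\pi_*+\zeta I/d$ to this grid, preserving its trace and Hermiticity. The error in operator norm is at most $d/t<\zeta/d$. We obtain $\pi\in\mathcal P$ with $\pi\ge(1-\zeta)\pi_*$.

Alice's filter $\sqrt{1-\zeta}\,(\pi_*^{\mathsf T})^{1/2}(\pi^{\mathsf T})^{-1/2}$ is then a contraction. It turns $\rho^\pi$ into $\rho^{\pi_*}$ with probability $1-\zeta$, and she can tell Bob which copies succeeded. Thus
\[
 (1-\zeta)\mathcal Q(\mathcal N)\le\max_{\pi\in\mathcal P}D_\to(\rho^\pi)\le\mathcal Q(\mathcal N).
\]

Purify each $\rho^\pi$ with a reference whose dimension $r$ is the product of the channel's input and output dimensions. Define
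\[
 \sigma^\pi_{AR}=(1-\zeta)\rho^\pi_{AR}+\zeta\,\pi^{\mathsf T}\otimes I/r,
\]
and give Bob a purification of this full-rank state. Square roots of positive algebraic matrices are algebraic and computable. Canonical purifications therefore give an admissible $\sigma^\pi$ that can be computed from $\mathcal N$, $\zeta$ and $\pi$.

The yield $e=S(DPRX)-S(PRX)$ of an instrument depends only on the $AR$ marginal of its input. Following Ref.~\cite{LeungSmith}, pass from $\rho^\pi$ to $\sigma^\pi$ by depolarizing the $n$ references one at a time. Each step moves the state by trace distance at most $\zeta$ and leaves the marginal of the other registers unchanged. By Eq.~\eqref{eq:continuity}, it changes each of the two entropies by at most $2\zeta\log r+\kappa(\zeta)$. Since $\mathcal Q(\mathcal N)\le\log d$,
\[
 \Big|\max_{\pi\in\mathcal P}D_\to(\sigma^\pi)-\mathcal Q(\mathcal N)\Big|\le\zeta\log d+4\zeta\log r+2\kappa(\zeta).
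\]
The right side tends computably to zero with $\zeta$. The assumed algorithm would thus contradict (i), which proves Lemma~\ref{lem:hard}.

\paragraph{Finite blocks with free communication.}
Measuring $P$ and announcing the result cannot lower $-S(D|BX)$. In computing $J_n(\sigma)$ we may therefore take $P$ trivial~\cite{DW}. Then
\[
 e=\sum_xp_x\,[S(B)_x-S(R)_x].
\]
Each summand is a computable, continuous and positively homogeneous function of the effect $V_x^\dagger V_x$. By Carath\'eodory's theorem, $(\dim A)^{2n}+1$ outcomes suffice. Searching finer nets of these measurements computes $J_n(\sigma)$ to any precision.

For a Choi state, each bracket is the coherent information of some input to $n$ channel uses. Conversely, Alice can steer any such input with positive probability, and she can score zero on failure by taking $D$ trivial. So $J_n>0$ exactly when some $n$-use input has positive coherent information.
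\end{document}
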